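\documentclass[journal,10pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Vol}{\operatorname{Vol}}

\begin{document}

\title{The algebraic degree of relaxed optimal transport with prior zeroes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Entropic optimal transport with prior zeroes and a relaxed target marginal is solved by a scaling iteration with exponent $\theta=\gamma/(1+\gamma)$. We ask what kind of number this iteration converges to. For $\theta=a/b$ in lowest terms, a connected pattern with $n$ targets, and generic data, we prove that the optimal plan is algebraic of degree exactly $b^{n-1}I(\theta)$. Here $I$ is K\'alm\'an's interior polynomial of the pattern, a hypergraph version of the Tutte polynomial. A similar formula holds when both marginals are relaxed. With one relaxed marginal, we also prove that the Galois group is the full symmetric group whenever no source has two targets to itself. This gives the complete list of patterns and rational weights that admit a solution by radicals.
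\end{abstract}

\section{Introduction: exact solutions in Optimal Transport (OT)}

Entropic OT is used to match supply with demand in machine learning, economics and control, largely because its solution can be approximated by alternately rescaling the rows and columns of a matrix \cite{PC}. In many allocation problems some routes are closed in advance, and the prescribed marginals may then be incompatible. Corless, Quinn, Boufelja and Shorten \cite{CQBS} keep the source marginal exact and replace the target constraint by a Kullback-Leibler (KL) penalty of weight $\gamma$. They prove that the Sinkhorn-Knopp (SK) algorithm, with its column step raised to the power $\gamma/(1+\gamma)$, converges to the optimal plan for every admissible pattern of zeroes.

The designer of such a model chooses two things besides the numerical data: the pattern and the weight. For which choices could the iteration be replaced by a formula? More generally, what is the degree of the equation that it solves? We find that the two choices interact in a simple way. The pattern determines a polynomial which is already known in combinatorics and knot theory. The degree is obtained by \emph{evaluating this polynomial at the exponent used in the algorithm} and clearing denominators.

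\section{Prior work on the algebra of matrix scaling}

Most work on relaxed marginals \cite{Chizat} and on kernels with zeroes \cite{CQBS}, \cite{BV}, \cite{Wang} concerns convergence. The algebraic results known to us concern exact linear constraints. In that setting, the optimal plan is a likelihood estimate in a scaled toric model, whose generic degree is the volume of a polytope \cite{Amendola}, \cite{STVR}. For an $m\times n$ matrix without zeroes, this volume is $\binom{m+n-2}{m-1}$. Rowland and Wu \cite{RW} found the sextic equation for the SK limit of a $3\times3$ matrix, and conjectured an explicit equation of degree $\binom{m+n-2}{m-1}$ in general. A proof of their identity is presented in \cite[Thm.~11.1]{CS}. For unbalanced transport, Sturmfels, Telen, Vialard and von Renesse \cite{STVR} computed the degree of a discretized conic formulation. This is again a regularized linear program, and it has no penalty weight. We know of no earlier degree formula or Galois group for the KL-relaxed problems, even without zeroes.

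The interior polynomial was introduced by K\'alm\'an \cite{Kalman} and related to root polytopes by K\'alm\'an and Postnikov \cite{KP}. Ohsugi and Tsuchiya \cite{OT} used it to express the volumes of another family of polytopes built from bipartite graphs. For the Galois group we follow the strategy of Harris \cite{Harris}, which is to prove double transitivity and then to find a transposition. Esterov \cite{Esterov} carried this out for sparse systems with independent coefficients. His theorem does not apply directly here, because each kernel entry occurs in two equations.

Section~\ref{sec:problem} sets up the problem and Section~\ref{sec:main} states the results. Section~\ref{sec:props} reduces the degree to a volume, which is computed in Section~\ref{sec:volume}. The Galois group is determined in Section~\ref{sec:galois}. Section~\ref{sec:example} applies the results to the vehicle charging model of \cite{CQBS}.

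\section{The relaxed OT problem and its pattern}
\label{sec:problem}

There are $m$ sources, $i$, with masses $\tilde u_i>0$, and $n$ targets, $j$, with masses $\tilde v_j>0$. The pairs in a set $\mathcal Z$ are forbidden. The \emph{pattern} is the bipartite graph $G$ whose vertex set, $V$, consists of the $N=m+n$ sources and targets, and whose edge set, $E$, consists of the allowed pairs. We assume that $G$ is connected, since the problem splits over components. The letters $i$ and $j$ always denote a source and a target, and $p,q$ denote vertices of either kind.

Let $\mathcal T$ be the set of nonnegative $m\times n$ matrices that vanish on $\mathcal Z$. The costs and the ideal plan are absorbed into a kernel $K\in\mathcal T$, with $k_e>0$ for $e\in E$. Write $KL(t|k)=\sum (t\log(t/k)-t+k)$, summed over the positive entries of $k$. The problem of \cite{CQBS} is
\begin{equation}
\min_{T\in\mathcal T,\;T\one=\tilde u} KL(T|K)+\gamma KL(T^\top\one|\tilde v).
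\label{eq:P1}
\end{equation}
It is solved by $T^*=\operatorname{diag}(d_1)K\operatorname{diag}(d_2)$, where $(d_1,d_2)$ is the limit of the entrywise iteration
\[
d_1\leftarrow \tilde u/(Kd_2),\qquad d_2\leftarrow\big(\tilde v/(K^\top d_1)\big)^{\gamma/(1+\gamma)}.
\]
We also consider the problem of \cite{Chizat}, with prior zeroes added:
\begin{equation}
\min_{T\in\mathcal T} KL(T|K)+\gamma_1KL(T\one|\tilde u)+\gamma_2KL(T^\top\one|\tilde v).
\label{eq:P2}
\end{equation}

\paragraph{The scaling equations}
The weights are positive rational numbers. Put
\[
\theta=\frac{\gamma}{1+\gamma}=\frac ab\ \text{ in lowest terms},\qquad c=b-a,
\]
so that $\gamma=a/c$. Define $\theta_1,a_1,b_1,c_1$ and $\theta_2,a_2,b_2,c_2$ from $\gamma_1$ and $\gamma_2$ in the same way. We treat \eqref{eq:P1} as the case $a_1=b_1=1$, $c_1=0$, $\gamma_2=\gamma$, and write $\theta=\theta_1\theta_2$ for both problems. For a vertex $p$, let $\mu_p$ be its mass, and let $a_p,b_p,c_p,\gamma_p,\theta_p$ be the parameters of its side.

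The minimizer is positive on $E$, because the objective has slope $-\infty$ at a zero entry. It is therefore characterized by the first-order conditions (see \cite[Lemmas 1 and 2]{CQBS} for \eqref{eq:P1}). These state that, for some positive vector $x=(x_p)$,
\begin{equation}
t_{ij}=k_{ij}x_i^{a_1}x_j^{a_2},\qquad
s_p\equiv\sum_{e\ni p}t_e=\mu_px_p^{-c_p}\quad(p\in V).
\label{eq:S}
\end{equation}
We regard \eqref{eq:S} as $N$ equations for $x\in(\CC^*)^V$, and call $t=(t_e)$ the \emph{plan} of the solution $x$.

\paragraph{Degree and Galois group}
Let $\FF$ be the field generated over $\QQ$ by the \emph{data}, $k_e$ and $\mu_p$. The \emph{degree} of $T^*$ is $[\FF(T^*):\FF]$. Its \emph{Galois group} is that of the normal closure of this extension, acting on the conjugates of $T^*$. The data are \emph{generic} if they are algebraically independent over $\QQ$. Data drawn from a joint density are generic with probability one.

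\paragraph{The interior polynomial}
Let $h(l)$ be the number of distinct pairs of marginals, $(T\one,T^\top\one)$, of integer matrices $T\in\mathcal T$ of total mass $l$. Define $I_G$ by
\begin{equation}
\sum_{l\ge0}h(l)z^l=\frac{I_G(z)}{(1-z)^{N-1}}.
\label{eq:I}
\end{equation}
By \cite{KP}, this is the interior polynomial of \cite{Kalman}. It has nonnegative integer coefficients and degree less than $\min(m,n)$, and it begins with $1+(|E|-N+1)z$.

\section{Main results: the degree and the closed forms}
\label{sec:main}

Our first theorem is proved in Section~\ref{sec:volume}.

\begin{theorem}
\label{th:degree}
For generic data, the minimizer of \eqref{eq:P1} has degree
\begin{equation}
D=b^{\,n-1}\,I_G\!\left(\frac{\gamma}{1+\gamma}\right),
\label{eq:D}
\end{equation}
and the minimizer of \eqref{eq:P2} has degree
\[
\frac{b_1b_2-a_1a_2}{\gcd(c_1,c_2)}\;b_1^{\,m-1}b_2^{\,n-1}\,I_G(\theta_1\theta_2).
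\]
For arbitrary positive data, these numbers are upper bounds.
\end{theorem}

\begin{remark}
Three cases of \eqref{eq:D} are worth recording.
\begin{itemize}
\item[(a)] If there are no prior zeroes, then
\[
D=\sum_{l\ge0}\binom{m-1}{l}\binom{n-1}{l}a^lb^{\,n-1-l}.
\]
Formally setting $a=b=1$ gives the classical $\binom{m+n-2}{m-1}$.
\item[(b)] If each source has exactly two allowed targets, the sources are the edges of a multigraph on the targets. Then $I_G(z)=z^{n-1}\mathrm{Tutte}(1/z,1)$ by \cite{Kalman}, and so
\[
D=a^{n-1}\,\mathrm{Tutte}(1+1/\gamma,\,1).
\]
At $\gamma=1$, the degree is the number of forests in this multigraph.
\item[(c)] If $G$ is a tree, then $D=b^{n-1}$. For $m=n=2$ and $\mathcal Z=\{(2,2)\}$, the equation for $t=t^*_{11}$ is
\[
t^c(t+\tilde u_2)^a=(k_{11}/k_{12})^c(\tilde v_1/\tilde v_2)^a(\tilde u_1-t)^b.
\]
\end{itemize}
\end{remark}

A large degree does not by itself exclude a closed form. With a single source, $D=b^{n-1}$, and yet $t^*_{1j}$ is simply proportional to $k_{1j}^{1-\theta}\tilde v_j^{\theta}$. The next theorem, proved in Section~\ref{sec:galois}, shows that this is the only kind of simplification that occurs. Call a target \emph{private} if it has just one allowed source. Call $G$ \emph{reduced} if no source has two private targets.

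\begin{theorem}
\label{th:galois}
If $G$ is reduced and the data are generic, the Galois group of the minimizer of \eqref{eq:P1} is the symmetric group $S_D$. Moreover, every allowed entry $t^*_{ij}$ whose source has at least two allowed targets has degree $D$ over $\FF$.
\end{theorem}

\begin{corollary}
\label{cor:radicals}
Merge the private targets of each source into one. For generic data, the minimizer of \eqref{eq:P1} is expressible by radicals over $\FF$ if and only if the merged pattern and the weight appear in the following list.
\begin{center}
\begin{tabular}{ll}
\hline
Merged pattern & $\gamma$\\
\hline
one target & any\\
two targets, one shared source & $1/3,\ 1/2,\ 1,\ 2,\ 3$\\
two targets, two shared sources & $1/2,\ 1$\\
two targets, three shared sources & $1$\\
a tree with three targets & $1$\\
\hline
\end{tabular}
\end{center}
Here a shared source is one that is joined to both targets.
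\end{corollary}

\begin{remark}
Rational weights are needed for a degree to exist when $n\ge2$. If $j,j'$ are allowed targets of $i$, then
\[
\frac{t^*_{ij}k_{ij'}}{t^*_{ij'}k_{ij}}=\frac{d_{2j}}{d_{2j'}}=\left(\frac{\tilde v_js_{j'}}{\tilde v_{j'}s_j}\right)^{\gamma}.
\]
This is not constant, since any positive scalings occur for suitable masses. An irrational power of a nonconstant algebraic function is transcendental. So, for irrational $\gamma$, the plan is not an algebraic function of the data.
\end{remark}

\section{Properties of the scaling equations}
\label{sec:props}

Let $\Vol$ denote $N!$ times the Euclidean volume in $\mathbb R^N$. We use the Bernstein-Kushnirenko theorem \cite{Bernstein} in the following form.

\begin{theorem}
\label{th:BK}
Let $N$ Laurent polynomials in $N$ variables have all their exponents in a full-dimensional lattice polytope $Q$. They have at most $\Vol(Q)$ isolated common zeroes in $(\CC^*)^N$, counted with multiplicity. Suppose that, for each proper face of $Q$, the system obtained by keeping only the terms with exponents in that face has no zero in $(\CC^*)^N$. Then all zeroes are isolated and the bound is attained.
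\end{theorem}

Let $\epsilon_p$ be the unit vectors of $\mathbb R^V$. Define
\[
\omega_{(i,j)}=a_1\epsilon_i+a_2\epsilon_j,\qquad \omega_p=-c_p\epsilon_p,
\]
and let $Q_G$ be the convex hull of all $\omega_e$, $e\in E$, and $\omega_p$, $p\in V$. Multiplying equation $p$ of \eqref{eq:S} by $a_p$ gives the vector form
\begin{equation}
\sum_{e}k_ex^{\omega_e}\omega_e+\sum_{c_p>0}\gamma_p\mu_px^{\omega_p}\omega_p=\sum_{c_p=0}\mu_p\epsilon_p .
\label{eq:vec}
\end{equation}

\begin{lemma}
\label{lem:count}
For generic data, \eqref{eq:S} has exactly $\Vol(Q_G)$ solutions, counted with multiplicity. For \eqref{eq:P1}, this holds for all complex data such that each of the two families $(k,\tilde v)$ and $\tilde u$ is algebraically independent.
\end{lemma}

\begin{IEEEproof}
We check the faces of $Q_G$. For \eqref{eq:P2}, the origin is an interior point, since the vectors $\omega$ span $\mathbb R^V$ and satisfy a linear relation with positive coefficients. For \eqref{eq:P1}, the origin is the point $\omega_i$.

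A proper face containing the origin thus occurs only for \eqref{eq:P1}. It is cut out by a rational linear form $\ell\neq0$ that is nonnegative on $Q_G$. On every edge we have $\ell_i\ge-a\ell_j\ge0$, so some $\ell_i$ is nonzero. Applying $\ell$ to the truncation of \eqref{eq:vec} gives $\sum_i\ell_i\tilde u_i=0$, which is false.

On a face that does not contain the origin, some linear form $\ell$ equals $1$. The truncated system says that $x$ is a critical point of $g=\sum\kappa_\omega x^\omega$. Here the sum is over the exponents in the face, and each $\kappa_\omega$ is some $k_e$ or $\gamma_p\mu_p$. Applying $\ell$ gives $g(x)=0$. Hence, for any exponent $\omega_0$ of $g$, the number $-\kappa_{\omega_0}$ is a critical value of $\sum_{\omega\ne\omega_0}\kappa_\omega x^{\omega-\omega_0}$. Critical values of a Laurent polynomial are algebraic over its coefficients, so this contradicts independence. Theorem~\ref{th:BK} now applies.
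\end{IEEEproof}

Products of vectors are taken entrywise. Let $\Gamma$ be the group of all $r\in(\CC^*)^V$ with $r_p^{c_p}=1$ on $V$ and $r_i^{a_1}r_j^{a_2}=1$ on $E$.

\begin{lemma}
\label{lem:conj}
The degree of $T^*$ is at most $\Vol(Q_G)/\gcd(c_1,c_2)$. For generic data, equality holds, all solutions $x$ are simple and conjugate over $\FF$, and the entries of $(t,x)$ are algebraically independent for each of them.
\end{lemma}

\begin{IEEEproof}
If $x$ is a solution, then $rx$ is a solution with the same plan exactly when $r\in\Gamma$. For $r\in\Gamma$, connectivity shows that $\lambda=r_i^{a_1}=r_j^{-a_2}$ does not depend on $i$ or $j$, and $\lambda^{c_1}=\lambda^{c_2}=1$. Each such $\lambda$ comes from exactly one $r$, since $\gcd(a_p,c_p)=1$. Thus $|\Gamma|=\gcd(c_1,c_2)$, where $\gcd(0,c)=c$.

At the positive solution, the Jacobian of \eqref{eq:vec} with respect to $\log x$ is a positive combination of the matrices $\omega\omega^\top$, and so is invertible. This solution, its conjugates and their $\Gamma$-translates are therefore isolated. The upper bound follows from Theorem~\ref{th:BK}.

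The masses are recovered from a solution by the map
\[
\Phi:(k,x)\mapsto(k,\mu),\qquad\mu_p=x_p^{c_p}s_p,
\]
which is defined over $\QQ$. For generic data, a comparison of transcendence degrees shows that $(k,x)$, and hence $(t,x)$, is algebraically independent. So $\Phi$ is dominant, and its Jacobian determinant does not vanish at $(k,x)$. For two solutions $x$ and $\hat x$, the isomorphism $\QQ(k,x)\to\QQ(k,\hat x)$ fixes the data. The conjugates of $T^*$ are thus the plans of all solutions, and Lemma~\ref{lem:count} gives their number.
\end{IEEEproof}

\section{The volume and the interior polynomial}
\label{sec:volume}

For a subgraph $F$ with vertex set $V$, define $Q_F$ as above, using only the edges of $F$. We first treat forests, and then reduce every pattern to forests.

\begin{lemma}
\label{lem:forest}
If $F$ is a forest on $V$ with $\kappa$ components and no isolated vertex, then $\Vol(Q_F)=b_1^mb_2^n(1-\theta)^\kappa$.
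\end{lemma}

\begin{IEEEproof}
Both sides are continuous in the real parameter $c_1$, so we may assume $c_1>0$. Divide coordinate $p$ by $a_p$. The rescaled polytope has the origin in its interior, and its gauge is
\[
\phi(w)=\min\Big\{\sum_et_e+\sum_p\gamma_p\sigma_p:\ t,\sigma\ge0,\ s_p-\sigma_p=w_p\Big\},
\]
where $t$ is supported on $F$. Its normalized volume is $\int \exp(-\phi(w))\,dw$. The objective equals
\[
(1+\gamma_1+\gamma_2)\sum_et_e-\sum_p\gamma_pw_p,
\]
so we must minimize $\sum_et_e$ subject to $t\ge0$ and $s_p\ge w_p$.

Choose a root edge in each component. For a vertex $p$ not on a root edge, let $e(p)$ be the first edge on its path to the root edge. If both $t_{e(p)}$ and $\sigma_p$ are positive, move the amount $\min(t_{e(p)},\sigma_p)$ from $e(p)$ to the next edge inwards, which may be the root edge. This preserves feasibility and $\sum_et_e$. Starting from a minimizer and treating the vertices in order of decreasing depth, we obtain one with $\min(t_{e(p)},\sigma_p)=0$ for all these $p$. On a root edge $e=(i,j)$, optimality gives $\min(t_e,\sigma_i,\sigma_j)=0$.

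Define recursively $\nu_p=w_p-\sum_q\nu_q^+$, where $q$ runs over the children of $p$. The map $w\mapsto\nu$ is triangular and preserves volume. Away from the root edges, $t_{e(p)}=\nu_p^+$ and $\sigma_p=\nu_p^-$. On a root edge, $t_e=\max(0,\nu_i,\nu_j)$, $\sigma_i=t_e-\nu_i$ and $\sigma_j=t_e-\nu_j$. The integral therefore factorizes. A vertex not on a root edge contributes $1+1/\gamma_p=1/\theta_p$. A root edge contributes
\[
\frac1{\gamma_1}+\frac1{\gamma_2}+\frac1{\gamma_1\gamma_2}=\frac{1-\theta}{\theta_1\theta_2}.
\]
The product is $(1-\theta)^\kappa/\prod_p\theta_p$. Undoing the rescaling multiplies it by $\prod_pa_p$.
\end{IEEEproof}

Write $[P]$ for the indicator function of a set $P$.

\begin{lemma}
\label{lem:valuation}
There is a family $\mathcal F$ of forests on $V$, without isolated vertices, such that
\[
I_G(z)=\sum_{F\in\mathcal F}(z-1)^{\kappa(F)-1},\quad
[Q_G]=\sum_{F\in\mathcal F}(-1)^{\kappa(F)-1}[Q_F].
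\]
\end{lemma}

\begin{IEEEproof}
The root polytope $R_G=\operatorname{conv}\{\epsilon_i+\epsilon_j:(i,j)\in E\}$ has dimension $N-2$. Triangulate it without new vertices. A cycle gives an affine dependence, so each simplex is $R_F$ for a forest $F$. Let $\mathcal F$ index the simplices that are not contained in the relative boundary. These forests have no isolated vertex, since $R_G\cap\{w_p=0\}$ lies in the boundary. Hence $R_F$ has $N-\kappa(F)$ vertices and codimension $\kappa(F)-1$. The inclusion-exclusion formula for a triangulation \cite{BS} gives
\begin{equation}
[R_G]=\sum_{F\in\mathcal F}(-1)^{\kappa(F)-1}[R_F].
\label{eq:IE}
\end{equation}

Feasible integer marginals are attained by an integer plan, so $h(l)$ counts the lattice points of $lR_G$. On a forest the marginals determine the plan, so the corresponding series for $R_F$ is $(1-z)^{\kappa(F)-N}$. The first identity follows from \eqref{eq:I} and \eqref{eq:IE}.

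For the second, multiply coordinate $p$ by $a_p$ in all the root polytopes. Then $Q_F=\operatorname{conv}(R_F\cup P)$, where $P=\operatorname{conv}\{\omega_p\}$. Fix a point $w$, and let $W$ be the set of $y\in R_G$ with $w\in\operatorname{conv}(\{y\}\cup P)$. If $w\in P$, then $W=R_G$. Otherwise $W=R_G\cap(w+\operatorname{cone}(w-P))$. So $W$ is a polytope, possibly empty, and $w\in Q_F$ exactly when $W$ meets $R_F$. The same is true with $G$ in place of $F$. Multiply \eqref{eq:IE} by $[W]$ and apply the Euler characteristic, which is linear in indicator functions and equals $1$ on nonempty polytopes \cite{BS}. The result is the second identity at $w$.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{th:degree}}
By Lemmas~\ref{lem:forest} and \ref{lem:valuation},
\begin{align*}
\Vol(Q_G)&=b_1^mb_2^n\sum_{F\in\mathcal F}(-1)^{\kappa(F)-1}(1-\theta)^{\kappa(F)}\\
&=b_1^mb_2^n(1-\theta)\,I_G(\theta).
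\end{align*}
Now apply Lemma~\ref{lem:conj}. For \eqref{eq:P1}, the divisor is $c=b(1-\theta)$, which gives \eqref{eq:D}. \hfill$\blacksquare$

\section{The Galois group of the minimizer}
\label{sec:galois}

This section concerns \eqref{eq:P1}, with $G$ reduced. If $n=1$, then $D=1$ and there is nothing to prove. So assume $n\ge2$, which forces $m\ge2$. A vertex is \emph{inner} if it is not a leaf, and a vector is \emph{full} if it has no zero entry. We write $\delta(\cdot)$ for transcendence degree over $\QQ$.

We use two $V\times E$ matrices, $M(r)$ and $L(y)$. Column $e=(i,j)$ of each is zero outside rows $i$ and $j$, where the entries are
\[
\begin{array}{c|cc}
 & \text{row } i & \text{row } j\\ \hline
M(r) & \alpha_e=r_ir_j^a-1 & \beta_e=r_ir_j^b-1\\
L(y) & A_e=y_i+ay_j & B_e=y_i+by_j
\end{array}
\]
Below, ``entry'' refers only to these positions. If $x$ solves \eqref{eq:S} with plan $t$, then $rx$ solves it for the same data exactly when
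\begin{equation}
M(r)t=0.
\label{eq:pair}
\end{equation}
Its plan is $\hat t_e=(1+\alpha_e)t_e$, and $M(r)=0$ exactly when $r\in\Gamma$.

Let $\Delta=\operatorname{diag}(a_p)$, and define the symmetric matrix $H(t)$ by $H(t)y=\Delta L(y)t$. Up to an invertible diagonal factor, $H(t)$ is the Jacobian of $\mu$ with respect to $\log x$, at fixed $k$. Also,
\begin{equation}
y^\top H(t)y=\sum_et_e(y_iA_e+ay_jB_e)=\sum_et_e(A_e^2+acy_j^2).
\label{eq:quad}
\end{equation}

\begin{lemma}
\label{lem:green}
Let the pattern be any tree, let $t>0$, and let $y=H(t)^{-1}\epsilon_p$. Then $y$ is full, and an entry of $L(y)$ can vanish only in the row of a leaf other than $p$.
\end{lemma}

\begin{IEEEproof}
By \eqref{eq:quad}, $H(t)$ is positive definite. Reversing the signs of the target coordinates makes it an irreducible Stieltjes matrix, whose inverse is positive. So $y$ has one strict sign on the sources and the opposite sign on the targets.

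Delete an edge $e$, and let $W$ be the side that does not contain $p$. Then $(L(y)t)_q=0$ for $q\in W$. Combine these equations so that the edges inside $W$ cancel, using first $B=A+cy_j$ and then $A=\theta B+(1-\theta)y_i$. This gives
\[
\pm t_eA_e=c\sum_{j\in W}s_jy_j,\qquad \pm\theta t_eB_e=(1-\theta)\sum_{i\in W}s_iy_i .
\]
So $A_e\ne0$ unless $W$ is a single source, and $B_e\neq0$ unless $W$ is a single target.
\end{IEEEproof}

Call an edge \emph{live} if its column in $M(r)$ is nonzero. At both ends of any other edge, $r_p$ is a root of unity.

\begin{lemma}
\label{lem:cycle}
Let $r$, $t$ and $(s_p)$ be full, and let \eqref{eq:pair} hold. Suppose that $z^\top M(r)=0$ for a full vector $z$. Let $G_0$, with vertex set $V_0$, be a component of the graph formed by the live edges. Then $G_0$ has no leaves. If $\delta(r_p:p\in V_0)\ge|V_0|-1$, then $G_0=G$, the graph $G$ is a cycle, and any $N-1$ coordinates of $r$ are algebraically independent.
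\end{lemma}

\begin{IEEEproof}
Since $z_i\alpha_e+z_j\beta_e=0$, both entries of a live edge are nonzero. By \eqref{eq:pair}, $G_0$ has no leaves, and so it contains a cycle. Split any cycle of $G_0$ into its two perfect matchings, $E_0$ and $E_1$. As $\alpha_e/\beta_e=-z_j/z_i$,
\begin{equation}
\prod_{e\in E_0}\frac{\alpha_e}{\beta_e}\prod_{e\in E_1}\frac{\beta_e}{\alpha_e}=1.
\label{eq:cyc}
\end{equation}
Let $w$ be a vertex of this cycle, with neighbours $q,q'$ on it. Up to inversion, the factor of \eqref{eq:cyc} that involves $\xi=r_w$ is
\begin{equation}
\frac{(\xi r_q^a-1)(\xi r_{q'}^b-1)}{(\xi r_q^b-1)(\xi r_{q'}^a-1)}
\quad\text{or}\quad
\frac{(r_q\xi^a-1)(r_{q'}\xi^b-1)}{(r_q\xi^b-1)(r_{q'}\xi^a-1)},
\label{eq:factor}
\end{equation}
according as $w$ is a source or a target. The first is constant in $\xi$ only if $r_q=r_{q'}$ or $r_q^c=r_{q'}^c=1$. The second is constant only if $r_q=r_{q'}$. Hence:

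$(*)$ If $r_q\ne r_{q'}$ and they are not both algebraic, then $r_w$ is algebraic over the other coordinates on the cycle.

Now assume the bound on $\delta$. If one coordinate on $V_0$ were algebraic, the others would be independent, contrary to $(*)$. So every edge that meets $V_0$ is live, and $G_0=G$.

Suppose that $r_q=r_{q'}$ for two vertices on the same side. Then the coordinates other than $r_{q'}$ are independent. Applying $(*)$ to vertices on the opposite side shows that every cycle is a $4$-cycle through $q$ and $q'$. As $G$ is connected and has no leaves, it consists of $q$, $q'$ and their common neighbours. At such a neighbour $w$, the two entries of $M(r)$ are equal and nonzero. Then \eqref{eq:pair} gives $s_w=0$, a contradiction.

Thus $(*)$ applies at every vertex of every cycle. Since $\delta(r)\ge N-1$, there is at most one minimal algebraically dependent set of coordinates. By $(*)$, it exists and equals the vertex set of each cycle. So a cycle has no chord and is the only cycle. Having no leaves, $G$ equals this cycle, and the minimal dependent set is $V$.
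\end{IEEEproof}

\begin{lemma}
\label{lem:two}
For generic data, the Galois group is doubly transitive. Two distinct conjugates of $T^*$ differ on every edge whose source is inner.
\end{lemma}

\begin{IEEEproof}
Let $x$ and $rx$ be solutions with plans $t\ne\hat t$. By Lemma~\ref{lem:conj}, each plan has algebraically independent entries. The Jacobian of \eqref{eq:pair} with respect to $\log r$ is $\Lambda H(\hat t)$, with $\Lambda$ diagonal and invertible. So $r$ is algebraic over $\QQ(t)$, and
\begin{equation}
\frac{\partial\log r}{\partial t}=-H(\hat t)^{-1}\Lambda^{-1}M(r),\qquad \delta(r)=\operatorname{rank}M(r).
\label{eq:rank}
\end{equation}

Suppose that $M(r)$ has a full left null vector. Then its rank is $\sum(|V_0|-1)$, summed over the live components, and the coordinates outside these components are algebraic. By \eqref{eq:rank}, some component satisfies the bound in Lemma~\ref{lem:cycle}. Hence:

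$(\dagger)$ If $M(r)$ has a full left null vector, then $G$ is a cycle, no entry of $M(r)$ vanishes, and any $N-1$ coordinates of $r$ are independent.

Next, suppose that an entry in column $e=(i,j)$ vanishes in the row of an inner vertex $q$. Then $r^w=1$, where $w$ is $\epsilon_i+a\epsilon_j$ or $\epsilon_i+b\epsilon_j$. By \eqref{eq:rank}, $\Lambda^{-1}H(\hat t)^{-1}w$ is a left null vector of $M(r)$. Take a spanning tree that contains $e$ and a second edge at $q$. Lemma~\ref{lem:green} shows that $w^\top H^{-1}\epsilon_p\ne0$ for all $p$ at positive weights on this tree. The same then holds at the generic point $\hat t$. So the null vector is full, contrary to $(\dagger)$. Thus all entries in inner rows are nonzero, which proves the second assertion. The rows of leaves vanish, by \eqref{eq:pair}.

We claim that the algebraic relations over $\QQ$ satisfied by $r$ do not depend on the chosen pair of solutions.

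\emph{$G$ is not a cycle.} The inner vertices induce a connected graph. So a linear dependence between the inner rows would involve all of them, and would extend to a full left null vector. By $(\dagger)$ and \eqref{eq:rank}, $\delta(r)$ is therefore $N$ minus the number of leaves. Each edge $(i,j)$ at a leaf imposes $r_i=r_j^{-a}$ or $r_i=r_j^{-b}$. Because $G$ is reduced, the sources $i$ in these equations are distinct. The remaining coordinates must be independent, which proves the claim.

\emph{$G$ is a cycle.} Now $m=n$, and $M(r)$ is square and singular. A nonzero left null vector is full, so $(\dagger)$ applies. Write \eqref{eq:cyc} as $\rho_1(\xi_1)\cdots\rho_n(\xi_n)=1$, where $\xi_i$ is the coordinate of source $i$. By \eqref{eq:factor}, each $\rho_i$ has degree two, has simple zeroes and poles, and is defined over the field $\Omega$ generated by the target coordinates. So $\xi_1$ satisfies a fixed quadratic equation over the rational function field $\Omega(\xi_2,\dots,\xi_n)$.

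If $n=2$, one root is $\xi_2$, and $\xi_1$ must be the other. If $n\ge3$, the quadratic is irreducible. Otherwise $\xi_1=\psi(\xi_2)$ with $\psi$ rational and $\rho_1\circ\psi=\lambda/\rho_2$, where $\lambda=1/(\rho_3\cdots\rho_n)$ is transcendental over $\Omega$. Then $\psi$ has degree one, so $\rho_1$ and $\lambda/\rho_2$ have the same critical values. But those of $\rho_1$ and $1/\rho_2$ are finite, nonzero and algebraic over $\Omega$. This contradiction completes the proof of the claim.

Finally, $\delta(r,t)=|E|$ and $\dim\ker M(r)=|E|-\delta(r)$. So $t$ is a generic point of the linear space $\ker M(r)$ over $\QQ(r)$, and $x$ is independent over $\QQ(r,t)$. The relations satisfied by $(r,t,x)$ are thus the same for all pairs. Any two pairs are related by a field isomorphism, which fixes the data because these are rational functions of $(t,x)$.
\end{IEEEproof}

To find a transposition, we construct a plan at which two solutions merge. Put
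\[
C(t,y)=\sum_et_eA_e(y_iA_e+ay_jB_e).
\]

\begin{lemma}
\label{lem:fold}
There are full complex vectors $t$ and $y$ with $\ker H(t)=\CC y$, $\delta(t)=|E|-1$ and $C(t,y)\ne0$, such that:
\begin{itemize}
\item[(a)] if $G$ is not a cycle, the inner coordinates of $y$ are algebraically independent;
\item[(b)] if $G$ is a cycle, with perfect matchings $E_0$ and $E_1$, then no $A_e$ vanishes and $\prod_{E_0}t_e^2\ne\prod_{E_1}t_e^2$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
We use the following perturbation twice. Let $S$ be a connected spanning subgraph with $|S|$ edges, and let $L_S$ consist of its columns of $L$. Suppose that $t\in\ker L_S(y)$, that the rows of $L_S(y)$ at leaves of $S$ vanish, and that its other rows are linearly independent. The leaf conditions make each leaf coordinate of $y$ a fixed nonzero multiple of that of its neighbour. As the remaining coordinates vary slightly, the kernels form a vector bundle of total dimension $|S|$. So a small move makes these coordinates algebraically independent and $\delta(t,y)=|S|$. We then say that $(t,y)$ is \emph{generic on $S$}. The move preserves $\dim\ker H(t)=1$, and keeps nonzero quantities nonzero.

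\emph{Step 1: a spanning tree.} Let $S$ be a spanning tree with the fewest leaves. If an edge of $G$ joins two of its leaves, then $S$ is a path. Otherwise we could add that edge and delete an edge of the resulting cycle at a branch vertex, which lowers the number of leaves. In this path case, $G$ has a Hamiltonian cycle. If that cycle has a chord, we choose $S$ to be the cycle minus an edge at one end of the chord. Thus, unless $G$ is a cycle, each leaf of $S$ that is inner in $G$ is joined to an inner vertex of $S$ by a path of edges outside $S$.

\emph{Step 2: a singular plan on $S$.} As $m,n\ge2$, some edge $e=(i,j)$ of $S$ has both ends inner in $S$. Give it weight $\tau$, and give the other edges of $S$ weight $1$. The Schur complement of $H(t)$ on $\{i,j\}$ is
\[
\begin{pmatrix}h_i+\tau&a\tau\\a\tau&h_j+ab\tau\end{pmatrix},\qquad h_i,h_j>0.
\]
Let $\tau$ be a root of its determinant. Then $\tau\neq0$, and $\ker H(t)=\CC y$ with $y_iy_j\ne0$. On each of the two subtrees of $S-e$, the vector $y$ is a nonzero multiple of the vector in Lemma~\ref{lem:green}, with $p=i$ or $p=j$. So $y$ is full, and the inner rows of $L_S(y)$ have nonzero entries outside column $e$. Working from the leaves towards $e$ shows that these rows are independent. Make $(t,y)$ generic on $S$.

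\emph{Step 3: $C\neq0$.} Otherwise the linear form $C(\cdot,y)$ vanishes on $\ker L_S(y)$, and its coefficient vector is $z^\top L_S(y)$ for some $z$. Solving from the leaves shows that $z_i$ is a rational function of the free coordinates on $i$'s side of $e$, and $z_j$ of those on $j$'s side. Column $e$ gives the identity
\[
z_iA_e+z_jB_e=A_e(y_iA_e+ay_jB_e).
\]
Substituting $y_i=-ay_j$ shows that $z_j=0$. Then $z_i=y_iA_e+ay_jB_e$ depends on $y_j$, a contradiction.

\emph{Step 4: from $S$ to $G$.} Extend $t$ by zero. At the two ends of an edge outside $S$, the coordinates of $y$ are multiples of different free coordinates. So both entries of that edge are nonzero. If $G$ is not a cycle, Step~1 now shows that the inner rows of $L(y)$ are independent. Make $(t,y)$ generic on $G$, which gives (a). Since $t$ determines $y$ up to scale and $\det H(t)=0$, we have $\delta(t)=|E|-1$. If $G$ is a cycle, move $t$ slightly within the hypersurface $\det H=0$ to a point with $\delta(t)=|E|-1$, and let $y$ follow.

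In both cases $t$ is full. If $t_f=0$ for an edge $f$ outside $S$, the other entries would be independent. Then $\det H$ would vanish at positive weights on $S$, contrary to \eqref{eq:quad}.

For a cycle, exactly one $t_f$ and exactly one $A_f$ vanished before the move. So the products in (b) differ afterwards, and at most one $A_f$ vanishes. Since $t_fA_f+t_{f'}A_{f'}=0$ for the two edges at a source, none does.
\end{IEEEproof}

\begin{lemma}
\label{lem:transp}
For generic data, the Galois group contains a transposition.
\end{lemma}

\begin{IEEEproof}
Take $t,y$ from Lemma~\ref{lem:fold}, and take $x$ algebraically independent over $\QQ(t)$. Define complex data $(k,\mu)$ by \eqref{eq:S}. Moving $\log x$ in the direction $y$, with $k$ fixed, changes $t_e$ at the rate $t_eA_e$. The adjugate of $H(t)$ is a nonzero multiple of $yy^\top$. By \eqref{eq:quad}, the derivative of $\det H$ in this direction is therefore a nonzero multiple of $C(t,y)$. So $\Phi$ has a simple fold at $(k,x)$. In particular, $x$ is an isolated solution of multiplicity two, and $\delta(k,\mu)=\delta(t,x)=|E|+N-1$.

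Apply a derivation $d$ of $\CC$ to \eqref{eq:vec}, and multiply by $y^\top$. The terms in $dx$ disappear, leaving
\begin{equation}
\sum_et_eA_e\,\frac{dk_e}{k_e}=\sum_iy_i\,d\tilde u_i+\sum_jay_jx_j^{-c}\,d\tilde v_j .
\label{eq:conormal}
\end{equation}
As $d$ varies, the vectors $(dk,d\mu)$ fill a hyperplane. So \eqref{eq:conormal} is their only linear relation, up to scale. It involves every $d\mu_p$, and so the data become independent when any one mass is omitted. Hence no $\mu_p$ or $s_p$ is zero, and Lemma~\ref{lem:count} applies. There are exactly $cD$ solutions, counted with multiplicity.

Let $rx$ be any multiple solution, with plan $\hat t$ and $0\ne\hat y\in\ker H(\hat t)$. It yields a relation of the form \eqref{eq:conormal} too. After scaling $\hat y$, a comparison of coefficients gives $\hat y_i=y_i$, $\hat y_j=r_j^cy_j$ and
\begin{equation}
r_ir_j^a(y_i+a\hat y_j)=A_e,\quad\text{that is,}\quad y_i\alpha_e+ay_j\beta_e=0.
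\label{eq:second}
\end{equation}
Thus $\Delta y$ is a full left null vector of $M(r)$. We show that $M(r)=0$. Otherwise there is a live component $G_0$, which has no leaves by Lemma~\ref{lem:cycle}.

Suppose that $G$ is not a cycle. The vertices of $G_0$ are inner, and \eqref{eq:second} expresses the ratios of $y$ on $V_0$ rationally in the coordinates of $r$ on $V_0$. By Lemma~\ref{lem:fold}(a), these coordinates have transcendence degree at least $|V_0|-1$. This contradicts Lemma~\ref{lem:cycle}.

Suppose that $G$ is a cycle, so that all edges are live. Let $e=(i,j)$ and $f=(i',j)$ be the edges at a target. Since $A_e\neq0$, \eqref{eq:second} gives
\[
\beta_e=\frac{y_i(\hat y_j-y_j)}{y_j(y_i+a\hat y_j)},
\]
and likewise for $f$. Hence $\hat y_j\ne y_j$. Also $y_i\ne y_{i'}$, since otherwise $\beta_e=\beta_f$ and $s_j=0$. Row $j$ of $M(r)t=0$ and of $L(y)t=0$ gives $\beta_eB_f=\beta_fB_e$. This simplifies to $aby_j\hat y_j=y_iy_{i'}$, and so \eqref{eq:second} becomes
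\[
r_ir_j^ay_iB_f=by_jA_e .
\]
In particular, no $B_f$ vanishes. Multiplying over $e\in E_0$, and then over $e\in E_1$, we obtain $\prod_{E_0}A_eB_e=\prod_{E_1}A_eB_e$. On the other hand, multiplying the $N$ two-term equations in $L(y)t=0$ gives $\prod_{E_0}t_e^2A_eB_e=\prod_{E_1}t_e^2A_eB_e$. Together these contradict Lemma~\ref{lem:fold}(b).

So the multiple solutions are exactly the $\Gamma$-translates of $x$. They are folds over the same local hypersurface of data. The multiplicities add up to $cD$, so every solution for nearby generic data is close to a solution for $(k,\mu)$. A small loop around the hypersurface exchanges the two solutions near each translate of $x$, and fixes all others. On the plans, which are the $\Gamma$-orbits, this is a transposition. Monodromy permutations belong to the Galois group over the field of complex rational functions of the data \cite{Harris}, which is a subgroup of the Galois group over $\FF$.
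\end{IEEEproof}

\subsection{Proof of Theorem \ref{th:galois}}
A doubly transitive group that contains one transposition contains them all. So the group is $S_D$, by Lemmas~\ref{lem:two} and \ref{lem:transp}. By Lemma~\ref{lem:two}, an entry with an inner source takes $D$ different values on the conjugates of $T^*$. \hfill$\blacksquare$

\subsection{Proof of Corollary \ref{cor:radicals}}
Let $G$ now be any connected pattern. For a private target $j$ of $i$, \eqref{eq:S} gives $t_{ij}=w_jx_i^{1-\theta}$, where $w_j=k_{ij}^{1-\theta}\tilde v_j^\theta$. Keep one private target $j_0$ of $i$, delete the others, and change $\tilde v_{j_0}$ so that $w_{j_0}$ is replaced by $\sum_jw_j$. The original minimizer is recovered from the new one by splitting the entry at $j_0$ in proportion to the $w_j$.

The old and new values of $\tilde v_{j_0}$ are expressible by radicals in terms of each other and the remaining data. Hence the new data, together with the deleted data, are algebraically independent. Adjoining independent variables does not change a Galois group. So merging preserves solvability in both directions, and we may assume that $G$ is reduced.

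By Theorem~\ref{th:galois}, solvability now means $D\le4$. We have $D\ge b^{n-1}\ge2^{n-1}$, so $n\le3$. If $n=1$, then $D=1$. If $n=2$ and there are $l$ shared sources, then $I_G(z)=1+(l-1)z$ and $D=b+(l-1)a$. If $n=3$, we need $b=2$ and $I_G=1$, which means that $G$ is a tree. Listing the coprime pairs $a<b$ gives the table. \hfill$\blacksquare$

\section{Example: the vehicle charging problem}
\label{sec:example}

The experiment in \cite{CQBS} has $10{,}000$ vehicles as sources and $10$ providers as targets. A pair is forbidden when both indices are even. Costs and masses are drawn independently from uniform distributions, so the data are almost surely generic. The weight is $\gamma=1.005$, which gives $\theta=201/401$.

Suppose that one source is joined to all targets and one target to all sources. By \cite{OT}, the coefficient of $z^l$ in $I_G$ then counts the vertex sets of the $l$-edge matchings that avoid these two vertices. Here, $l$ vehicles, of which $p$ are even, can be matched to $l$ providers, of which $q$ are even, exactly when $p+q\le l$. The coefficient is therefore
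\[
I_l=\sum_{p+q\le l}\binom{5000}{p}\binom{4999}{l-p}\binom5q\binom4{l-q},
\]
and Theorem~\ref{th:degree} gives
\[
D=\sum_{l=0}^9I_l\,201^l\,401^{9-l}\approx7.5\times10^{50}.
\]
This is about half of the degree without prior zeroes. The pattern is reduced, and every vehicle has at least five providers. So each of the $75{,}000$ energy allocations has degree $D$ over the data, and none is expressible by radicals.

\section{Conclusions}

The degree of a KL-relaxed transport plan is, up to an explicit factor, the interior polynomial of its pattern evaluated at the scaling exponent. With one relaxed marginal, the Galois group is symmetric once private targets are merged, and formulas by radicals exist only in the cases of Corollary~\ref{cor:radicals}. We have not determined the Galois group when both marginals are relaxed, nor the exact degree for special data, such as a kernel of zeroes and ones.

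\end{document}
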